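# On the smallest exhaustive reference sets for star paths and path relinking in 0–1 programs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Scatter search; Star path; Directional rounding; Path relinking; Strong geodetic number

**Abstract.** Scatter search creates 0–1 vectors by combining the members of a reference set. We ask how small this set can be if one round of combinations is to produce all $2^n$ vectors. Suppose that the base point has $f$ fractional coordinates, that ties follow a fixed rule, and that reference points may lie anywhere in the unit cube. For fixed $k\ge2$, the minimum size for directional rounding of convex combinations of at most $k$ points is $\Theta\big(2^{n/k}(f+1)^{-(1-1/k)}\big)$. For star paths from an interior base point this is $\Theta(2^{n/2}/\sqrt n)$. For path relinking, with one freely chosen shortest path per pair, the minimum size is the strong geodetic number of the hypercube. We prove that it equals $(\gamma+o(1))2^{n/2}/\sqrt n$, where $\gamma=2/\sqrt{1-4\rho}\approx2.6729$ and $\rho<1/2$ has binary entropy $1/2$. The earlier bounds on this number differ by a factor of order $\sqrt n$.

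## 1. Introduction

A 0–1 mixed integer program whose continuous variables are slacks can be stated as

$$\min\{cx:\ Ax\le d,\ x\in Q_n\},\qquad Q_n=\{0,1\}^n. \tag{1}$$

Scatter search [6,8,9] attacks (1) by maintaining a reference set and combining small subsets of it. Directional rounding, due to Glover [7], converts a combination into a 0–1 vector by comparing it with a base point, usually a vertex of the LP relaxation. Rounding the segment between two reference points gives a star path. Path relinking replaces the segment by a path in the hypercube. We take this to be a shortest path, or geodesic.

Todosijević, Hanafi and Glover [13] developed these tools with exact solution in view. They show that every feasible solution is the rounding of a point on a valid cutting plane. In the proof of their Theorem 4.2, a region is rounded by the star paths joining all pairs from a finite set. This suggests a question that does not seem to have been studied: *how few reference points suffice for the paths between them to produce every 0–1 vector?*

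Splitting the coordinates into two halves gives a construction with $O(2^{n/2})$ points, but it uses only one vector from each path. Since a path contains up to $n+1$ vectors, counting leaves room for $O(2^{n/2}/\sqrt n)$. To achieve that, the average path must contribute a linear number of new vectors. The difficulty is that star paths cannot be chosen separately: the reference points determine all of them.

Two related problems have been investigated. If the base point is the origin, rounding a combination takes the union of the supports. This gives the problem of generating all sets by unions, raised by Erdős and studied in [3,4], where the order $2^{n/k}$ is elementary. If one geodesic may be chosen freely for each pair, the minimum size is the strong geodetic number $\operatorname{sg}(Q_n)$, a parameter introduced by Manuel et al. [10]. The best bounds we know of are those of Gledel and Iršič [5]:

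$$\frac{2^{(n+1)/2}}{\sqrt{n-1}}\le \operatorname{sg}(Q_n)\le \frac32\,2^{n/2}. \tag{2}$$

They replace $3/2$ by $\sqrt2$ for odd $n$, subtract a further term of order $n^2$, and ask for a formula.

Our results are as follows.

- For each fixed $k\ge2$, each base point and each fixed tie rule, we find the order of the smallest subset of $[0,1]^n$ whose combinations of at most $k$ points round onto $Q_n$ (Theorem 2.6).
- The same order of points, placed on any valid cutting plane that separates the base point, generates all feasible solutions (Corollary 2.7). In neither result are the points required to be LP feasible.
- We determine $\operatorname{sg}(Q_n)$ asymptotically (Theorem 4.3). This improves the upper bound in (2) by a factor of order $\sqrt n$, and raises the constant in the lower bound from $\sqrt2$ to its true value.

Section 2 treats star paths. Section 3 introduces relinking systems and proves the sharp lower bound. Section 4 gives the matching construction, whose last step uses the star paths of Section 2. Section 5 contains concluding remarks.

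## 2. Generating all 0–1 vectors with directional rounding

### 2.1. Basic notations

Fix a base point $x^*\in[0,1]^n$ with $f$ fractional coordinates. Fix also a tie vector $\theta\in Q_n$, with $\theta_j=x_j^*$ whenever $x_j^*$ is binary. Simple rounding, the rule used in the implementation of [13], is one such choice. Directional rounding is defined by

$$\delta(x^*,x)_j=\begin{cases}1&\text{if }x_j>x_j^*,\\ 0&\text{if }x_j<x_j^*,\\ \theta_j&\text{if }x_j=x_j^*.\end{cases}$$

A set $R$ *$k$-generates* $z\in Q_n$ if $z=\delta(x^*,x)$ for a convex combination $x$ of at most $k$ points of $R$. It is *$k$-exhaustive* if it $k$-generates every $z\in Q_n$. Let $s_k(x^*)$ be the least size of a $k$-exhaustive subset of $[0,1]^n$. Our bounds do not depend on $\theta$. For $k=2$, the generated vectors are those on the star paths $\delta(x^*,[x',x''])$ with $x',x''\in R$.

Rounding depends only on the signs of $x-x^*$ (cf. [13, Lemma 2.4]). Hence the points $x^*+\alpha_vv$, $v\in V$, generate the same vectors for every choice of positive scalars $\alpha_v$. We may therefore work with directions $v$ and their positive combinations. A direction is *admissible* if $v_j\ge0$ when $x_j^*=0$ and $v_j\le0$ when $x_j^*=1$. Small multiples of admissible directions give points of the unit cube.

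We write $\mathbf 1$ for an all-ones vector and $\operatorname{pos}(v)$ for the indicator vector of the positive coordinates of $v$.

### 2.2. A counting bound

**Lemma 2.1.** *If $R\subseteq[0,1]^n$ is $k$-exhaustive and $|R|=b$, then $2^n\le2b^k(f+1)^{k-1}$.*

**Proof.** Fix $i\le k$ points and consider their convex combinations with all coefficients positive. A coordinate where $x^*$ is binary has the same rounding for all of them. Each of the other $f$ rounded coordinates is decided by whether some affine function of the $i-1$ free coefficients is positive.

Choose one witness for each vector obtained, and subtract a sufficiently small positive constant from each function. The witnesses now lie in distinct open cells of an arrangement of at most $f$ hyperplanes in $\mathbb R^{i-1}$. By [1] there are at most $\sum_{l<i}\binom fl\le(f+1)^{i-1}$ such cells. Thus $2^n\le\sum_{i=1}^k b^i(f+1)^{i-1}/i!$, which gives the claim. □

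### 2.3. A construction in blocks of five coordinates

For $0\le i\le5$, let $\xi_i\in Q_5$ consist of $i$ ones followed by $5-i$ zeros. Consider the edges

$$E_0=\{\xi_0,\xi_1\},\qquad E_1=\{\xi_2,\xi_3\},\qquad E_2=\{\xi_4,\xi_5\}.$$

**Lemma 2.2.** *These three edges belong to a perfect matching $\Sigma$ of $Q_5$.*

**Proof.** Match each $z$ with the vertex $z'$ obtained by complementing its first coordinate. For $i=2,4$, replace the edges $\xi_i\xi_i'$ and $\xi_{i+1}\xi_{i+1}'$ by $\xi_i\xi_{i+1}$ and $\xi_i'\xi_{i+1}'$. □

We regard $\Sigma$ as an alphabet of 16 letters. Two words are *equivalent* if they agree once $E_0$ and $E_2$ are identified. A *replacement* changes one letter $E_1$ into $E_0$. Put $\kappa_w=\min\{1,90/(w+1)\}$. The next lemma adapts the recursive construction of asymmetric covering codes of Cooper, Ellis and Kahng [2].

**Lemma 2.3.** *For every $w\ge0$ there is a union of equivalence classes $\mathcal C_w\subseteq\Sigma^w$, with $|\mathcal C_w|\le\kappa_w16^w$, such that every word can be brought into $\mathcal C_w$ by at most one replacement.*

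**Proof.** For $w<90$ take all words. For $w\ge90$ use induction, with $w_1=\lceil w/2\rceil$ and $w_2=\lfloor w/2\rfloor$. Select each class of $\Sigma^{w_1}$ independently with probability $p=32/w_1$, and let $S$ be the union of the selected classes. Let $T$ consist of the words that no single replacement takes into $S$. This is also a union of classes.

A word with $i$ letters $E_1$ can be moved into $i$ different classes, so it lies in $T$ with probability $(1-p)^i$. The expected density of $T$ is therefore $(1-p/16)^{w_1}\le e^{-2}$. The set
$$\mathcal C_w=(S\times\Sigma^{w_2})\cup(T\times\mathcal C_{w_2})$$
has the covering property, and its expected density is at most
$$\frac{64}{w}+\frac{180e^{-2}}{w+1}<\frac{90}{w+1}.\qquad\square$$

We now realize all the replacements along straight lines.

**Lemma 2.4.** *For every $w\ge0$ there are sets $\mathcal A,\mathcal B\subseteq\mathbb R^{5w}$ with $|\mathcal A|\le\kappa_w16^w$ and $|\mathcal B|=2^w$ such that the following holds. Every $z\in Q_{5w}$ equals $\operatorname{pos}(a+ty)$ for some $a\in\mathcal A$, $y\in\mathcal B$ and $t>0$ for which $a+ty$ has no zero coordinate.*

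**Proof.** Divide the coordinates into $w$ blocks of five. Let $\mathcal B$ consist of the vectors equal to $\mathbf1$ or $-\mathbf1$ on each block. Put $M=3w+1$, and for block $i$ define

$$a_i(E_0)=(0,\,2-3i,\,1-3i,\,-3i,\,-M),\qquad a_i(E_2)=(M,\,3i,\,3i-1,\,3i-2,\,0).$$

For every other letter $E=\{u,u'\}$ put $a_i(E)=M(u+u'-\mathbf1)$. Let
$$\mathcal A=\{(a_1(\omega_1),\dots,a_w(\omega_w)):\omega\in\mathcal C_w\}.$$

We use only $t\in\{\frac12,\frac32,\dots,3w+\frac12\}$, so no zero coordinate occurs. In block $i$, a letter $E$ offers the two vectors $\operatorname{pos}(a_i(E)\pm t\mathbf1)$, and the choice of $y$ selects either one. A letter other than $E_0$ and $E_2$ always offers its own two vertices. The remaining offers are:

| | $t<3i-2$ | $t=3i-\frac32$ | $t=3i-\frac12$ | $t>3i$ |
|---|---|---|---|---|
| $E_0$ | $\xi_0,\xi_1$ | $\xi_0,\xi_2$ | $\xi_0,\xi_3$ | $\xi_0,\xi_4$ |
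| $E_2$ | $\xi_4,\xi_5$ | $\xi_3,\xi_5$ | $\xi_2,\xi_5$ | $\xi_1,\xi_5$ |

The first and last columns contain the same four vectors.

Given $z$, let $\omega_i$ be the letter containing its $i$th block. If $\omega\in\mathcal C_w$, use $\omega$ and $t=1/2$. Otherwise a replacement in some position $l$ gives a word of $\mathcal C_w$. Block $l$ of $z$ is $\xi_2$ or $\xi_3$, and we take $t=3l-\frac32$ or $t=3l-\frac12$ accordingly.

Blocks after $l$ are in the first column, so they offer what is needed. Blocks before $l$ are in the last column. They offer what is needed after $E_0$ and $E_2$ are exchanged where necessary. These exchanges keep the word in $\mathcal C_w$. □

**Example 2.5.** Let $w=2$ and $z=(11110,11000)$, whose word is $(E_2,E_1)$. A replacement gives $(E_2,E_0)$, and an exchange gives $(E_0,E_0)$. The corresponding vector is $a=(0,-1,-2,-3,-7,\ 0,-4,-5,-6,-7)$, and indeed $\operatorname{pos}(a+\frac92\mathbf1)=z$.

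### 2.4. Exploiting the construction to build reference sets

Put $\Phi=2^{n/k}(f+1)^{-(1-1/k)}$ and $C_k=2k(180k^2)^{1-1/k}$.

**Theorem 2.6.** *For every $k\ge2$, every base point $x^*\in[0,1]^n$ and every tie vector,*
$$2^{-1/k}\,\Phi\le s_k(x^*)\le C_k\Phi.$$

**Proof.** The lower bound is Lemma 2.1. For the upper bound, let $w=\lfloor f/(2k^2)\rfloor$ and $\kappa=\kappa_w$. Since $5(k-1)\le2k^2$, we can choose $k-1$ disjoint groups of $5w$ fractional coordinates.

For $i<k$, let $V_i$ be a copy of $\mathcal A$ on group $i$, extended by zeros. Let $V_k$ be a copy of $\mathcal B^{k-1}$ on the union of the groups, also extended by zeros. Apply Lemma 2.4 in each group. The combinations $\sum_{i<k}v^i/t_i+v^k$, with $v^i\in V_i$ and $t_i>0$, then give every rounding on the groups.

The initial size bounds are $\kappa16^w$ for $V_1,\dots,V_{k-1}$ and $2^{(k-1)w}$ for $V_k$. Assign each remaining coordinate $j$ in turn to a set whose current bound is smallest. Replace every direction in that set by two copies, with $j$th entries $-x_j^*$ and $1-x_j^*$, and double its bound. These directions are admissible, and positive multiples of them round to 0 and 1, respectively, in coordinate $j$. The other sets vanish there. At the end, $V_1\cup\dots\cup V_k$ therefore $k$-generates $Q_n$.

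The product of the final bounds is $G^k$, where $G=2^{n/k}\kappa^{1-1/k}$. Each initial bound is at most $G$, because $4w\le n/k$, $kw\le n/k$ and $2^{-w}\le\kappa\le1$. A bound is doubled only when it is smallest, and then it is at most $G$. The total size is thus at most $2kG$. Finally, $\kappa\le180k^2/(f+1)$. □

In particular, star paths from an interior base point need $\Theta(2^{n/2}/\sqrt n)$ reference points. This order is unchanged if whole lines are rounded, since a line gives at most $n+1$ vectors.

**Corollary 2.7.** *Fix $k\ge2$ and suppose $\pi x^*<\pi_0$. The hyperplane $\pi x=\pi_0$ contains a set of $O_k(\Phi)$ points, not necessarily in the unit cube, that $k$-generates every $z\in Q_n$ with $\pi z\ge\pi_0$.*

**Proof.** Renumber the coordinates so that $1,\dots,m$ are those for which some $g_j\in\{0,1\}$, necessarily unique, satisfies $\pi_j(g_j-x_j^*)>0$. Every $z$ with $\pi z\ge\pi_0$ has a first index $i\le m$ with $z_i=g_i$. This index determines $z_1,\dots,z_i$.

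For each $i$, take the directions given by Theorem 2.6 on the last $n-i$ coordinates. Give all of them the prefix
$$(z_1-x_1^*,\ \dots,\ z_{i-1}-x_{i-1}^*,\ M(g_i-x_i^*)).$$
They $k$-generate all vectors with first index $i$. For large $M$ each such direction $v$ has $\pi v>0$, so it can be scaled to reach the hyperplane. Since $\max\{f-i,0\}+1\ge(f+1)/(i+1)$, the total number of points is at most $C_k\Phi\sum_{i\ge1}(i+1)2^{-i/k}$. □

## 3. Fundamental analysis of path relinking

### 3.1. Relinking systems and their products

A path in $Q_n$ is a geodesic exactly when it changes no coordinate twice. A *relinking system*, or *system*, of size $b$ is a list $x^1,\dots,x^b$ of vertices together with a geodesic $P_{ij}$ from $x^i$ to $x^j$ for each $i<j$. It *covers* the vertices of its paths. Its *multiplicity* is the largest number of times that a vertex is listed. Thus $\operatorname{sg}(Q_n)$ is the least size of a system of multiplicity one that covers $Q_n$.

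Paths that we do not specify are chosen arbitrarily. In particular, two systems can be united by concatenating their lists.

**Lemma 3.1.** *A 2-exhaustive set $R$ yields a system of size $|R|$ covering $Q_n$. Moreover, for every $m\ge1$, the cube $Q_m$ is covered by a system of multiplicity at most 2 and size at most $C_22^{m/2}/\sqrt m$.*

**Proof.** Along a segment, each rounded coordinate changes at most once. A star path therefore lies on a geodesic between the roundings of its ends, which proves the first claim.

For the second, use the construction of Theorem 2.6 with $k=2$, $x^*=\frac12\mathbf1$ and $\theta=0$. A direction $v$ then rounds to $\operatorname{pos}(v)$. This map is injective on $V_2$. It is also injective on $V_1$, because $\operatorname{pos}(a_i(E))\in E$ for every letter $E$. □

The next two lemmas build on the idea of splitting coordinates between the two ends of a path, which underlies the upper bound in [5].

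**Lemma 3.2.** *Suppose that a system in $Q_N$ of size $b$ and multiplicity at most $2^h$ covers $Z$. Then a system in $Q_{N+2h}$ of size $2^hb$ and multiplicity one covers $Z\times Q_{2h}$.*

**Proof.** Choose labels $g^i\in Q_h$ so that equal members have different labels. Replace $x^i$ by the vertices $(x^i,a,a\oplus g^i)$, $a\in Q_h$, where $\oplus$ is addition modulo 2. All these vertices are distinct.

For $i<j$, join $(x^i,a,a\oplus g^i)$ to $(x^j,a',a'\oplus g^j)$ by changing the third component, then following $P_{ij}$, and then changing the second component. The path contains $P_{ij}\times\{(a,a'\oplus g^j)\}$. As $a$ and $a'$ vary, the last factor runs through $Q_{2h}$. □

**Lemma 3.3.** *There is an absolute constant $C$ with the following property. Let $N\ge1$, $m\ge4$ and $0<\varepsilon\le1$, and let $U\subseteq Q_N$ satisfy $|U|\le\varepsilon2^N$. Then $U\times Q_m$ is covered by a system of multiplicity at most 4 and size at most $C\varepsilon^{1/4}2^{(N+m)/2}/\sqrt m$.*

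**Proof.** Assume $U\ne\emptyset$. By moving at most three coordinates from the second factor to the first, we may assume $N=4h$. View $Q_N$ as a square array $Q_{2h}\times Q_{2h}$.

At most $\sqrt\varepsilon\,4^h$ rows contain more than $\sqrt\varepsilon\,4^h$ points of $U$. Hence $U=U_1\cup U_2$, where $U_1$ has at most $\sqrt\varepsilon\,4^h$ points in each row and $U_2$ has at most that many in each column. By symmetry it suffices to cover $U_1\times Q_m$ with multiplicity at most 2.

Choose $\Lambda\subseteq Q_h$ of size $\lceil\varepsilon^{1/4}2^h\rceil\le2\varepsilon^{1/4}2^h$. Define disjoint subsets of $Q_h\times Q_h\times Q_{2h}$ by
$$T=Q_h\times\Lambda\times\{\mathbf0\},\qquad T'=\Lambda\times Q_h\times\{\mathbf1\}.$$
To row $(a,a')$ allot the $|\Lambda|^2$ pairs $\big((a,\lambda,\mathbf0),(\lambda',a',\mathbf1)\big)$. Every point of the row lies on a geodesic between the members of every allotted pair. So each $u\in U_1$ can be given its own pair $(t,t')\in T\times T'$ with this property.

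Let $(y^i,P_{ij})$ be the system in $Q_m$ from Lemma 3.1. List all $(t,y^i)$ with $t\in T\cup T'$. If $(t,t')$ belongs to $u$ and $i<j$, join $(t,y^i)$ to $(t',y^j)$ through $\{u\}\times P_{ij}$. This covers $U_1\times Q_m$ with multiplicity at most 2. The size bound follows from $|T\cup T'|\le4\varepsilon^{1/4}2^{N/2}$. □

### 3.2. The sharp lower bound

Let $H(p)=-p\log_2p-(1-p)\log_2(1-p)$, and let $\rho\approx0.110028$ be the solution of $H(\rho)=1/2$ in $(0,1/2)$. Put

$$\tau=1-2\rho,\qquad \gamma=\frac{2}{\sqrt{1-4\rho}}.$$

The constant has a simple interpretation. Almost every vertex is at distance at least $\rho n$ from a set of $o(2^{n/2})$ points. A path of length $n/2$ between two such points therefore has only about $(1/2-2\rho)n$ useful steps. We must also show that nothing is gained by clustering the points to lengthen some paths.

In this subsection vertices are written as $\pm1$ vectors. We use the inner product $\langle u,v\rangle=\frac1n\sum_ju_jv_j$ and its norm, so vertices have norm one.

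**Lemma 3.4.** *For every $v\in\mathbb R^n$ and a uniformly random vertex $z$, we have $\Pr(\langle z,v\rangle>\tau\|v\|)\le2^{-n/2}$.*

**Proof.** We may assume $\|v\|=1$. The function $s\mapsto\ln\cosh\sqrt s$ is concave, so for $\lambda>0$,
$$\mathbb E e^{\lambda n\langle z,v\rangle}=\prod_j\cosh(\lambda v_j)\le(\cosh\lambda)^n.$$
If $\tanh\lambda=\tau$, then $e^{-\lambda\tau}\cosh\lambda=2^{H(\rho)-1}=2^{-1/2}$. Apply Markov's inequality. □

**Theorem 3.5.** *Every system covering $Q_n$, of any multiplicity, has size at least $(\gamma-o(1))2^{n/2}/\sqrt n$.*

**Proof.** We may assume that the size satisfies $b\le3\cdot2^{n/2}/\sqrt n$. The operator $Sv=\frac1b\sum_i\langle v,x^i\rangle x^i$ is positive semidefinite and has trace one. Let $\Pi$ be the orthogonal projection onto its eigenspaces with eigenvalue greater than $n^{-1/2}$. The rank of $\Pi$ is at most $\sqrt n$. Write $u^i=\Pi x^i$ and $v^i=x^i-u^i$. Then

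$$\frac1{b^2}\sum_{i,j}\langle v^i,v^j\rangle^2=\operatorname{tr}\big((S(I-\Pi))^2\big)\le n^{-1/2}. \tag{3}$$

Call a vertex $z$ *typical* if $\langle z,x^i\rangle\le\tau\|v^i\|+n^{-1/8}$ for all $i$. For random $z$ we have $\mathbb E\|\Pi z\|^2\le n^{-1/2}$, so $\|\Pi z\|\le n^{-1/8}$ with probability $1-o(1)$. Also $\langle z,u^i\rangle\le\|\Pi z\|$. Lemma 3.4 and a union bound over the $v^i$ now show that $(1-o(1))2^n$ vertices are typical.

Every $z\in P_{ij}$ satisfies $\langle z,x^i\rangle+\langle z,x^j\rangle=1+\langle x^i,x^j\rangle$, and $\langle z,x^i\rangle$ decreases by $2/n$ at each step. The number of typical vertices on $P_{ij}$ is therefore at most

$$1+\frac n2\max\big\{0,\ \tau\|v^i\|+\tau\|v^j\|-1-\langle x^i,x^j\rangle+2n^{-1/8}\big\}. \tag{4}$$

Put $\beta_{ij}=\langle u^i,u^j\rangle\in[-1,1]$. From $\|v^i\|\le1-\|u^i\|^2/2$ we get $\|v^i\|+\|v^j\|\le2-|\beta_{ij}|$. Since $2/3\le\tau\le1$,

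$$\tau\|v^i\|+\tau\|v^j\|-1-\beta_{ij}\le2\tau-1-\tau|\beta_{ij}|-\beta_{ij}\le(2\tau-1)(1-\beta_{ij}).$$

The last expression is nonnegative. Hence (4) is at most
$$\frac n2\big((2\tau-1)(1-\beta_{ij})+|\langle v^i,v^j\rangle|+o(1)\big).$$

The sum of these nonnegative bounds over $i<j$ is at most half their sum over all $i,j$. As in Plotkin's averaging argument [11], $\sum_{i,j}\beta_{ij}=\|\sum_iu^i\|^2\ge0$. By (3) and the Cauchy–Schwarz inequality, $\sum_{i,j}|\langle v^i,v^j\rangle|=o(b^2)$. Consequently
$$(1-o(1))2^n\le\frac{b^2n}{4}\,(2\tau-1+o(1)).$$
Since $2\tau-1=1-4\rho$, the theorem follows. □

Combining this with Lemma 3.1 and Theorem 2.6 gives the following bounds for star paths.

**Corollary 3.6.** *For $x^*\in(0,1)^n$,*
$$(\gamma-o(1))\frac{2^{n/2}}{\sqrt n}\le s_2(x^*)\le108\,\frac{2^{n/2}}{\sqrt n}.$$

## 4. Asymptotically optimal reference sets for path relinking

We first cover almost all vertices with almost no overlap, and then treat the remainder by Lemma 3.3. The first stage proceeds in small random rounds, in the spirit of Rödl's method [12]. Each round moves in its own group of coordinates, which makes the independence we need exact.

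### 4.1. A procedure for choosing paths

A *window* of length $L$ in $Q_N$ is a pair $\sigma=(u,D)$, where $u$ is a vertex and $D$ is a set of $L$ coordinates. A *route* through $\sigma$ starts at $u$ and complements the coordinates of $D$ in some order. *Level* $s$ of $\sigma$ consists of the vertices obtained from $u$ by complementing $s$ coordinates of $D$. Put $p_\sigma(z)=\binom Ls^{-1}$ if $z$ is on a level $s$ with $1\le s\le L-\sqrt L$, and $p_\sigma(z)=0$ otherwise.

For a set $W$ of coordinates, a *$W$-fiber* is a subcube obtained by fixing all coordinates outside $W$.

**Lemma 4.1.** *Fix an integer $K\ge1$ and a real $\mu>1$, and let $L$ be sufficiently large in terms of them. Let $W_1,\dots,W_K$ partition the coordinates of $Q_N$. For each $t$, let $\mathcal S_t$ be a finite list of windows $(u,D)$ of length $L$ with $D\subseteq W_t$. Call $z$ served if*
$$\sum_{\sigma\in\mathcal S_t}p_\sigma(z)\ge\mu/K\qquad\text{for all }t.$$
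*Then one route can be chosen through each window so that at most $2^N/\sqrt{2K}$ served vertices lie on no route.*

**Proof.** Let $q_0=1$ and $q_t=q_{t-1}\exp(-1/(Kq_{t-1}))$. This sequence is positive and decreasing. The inequality $e^{-y}\le1-y+y^2/2$ gives
$$q_t\le q_{t-1}-\frac1K+\frac1{2K^2q_K}.$$
Summing over $t$ yields $q_K\le1/\sqrt{2K}$. Take $L$ so large that $\mu\big(1-(1-q_K)^{\sqrt L}\big)\ge1$.

In round $t$ we choose the routes for $\mathcal S_t$ and a random set $M_t$ of marked vertices. We maintain three properties:

1. Every served vertex outside $M_t$ lies on a route already chosen.
2. Every vertex belongs to $M_t$ with probability $q_t$.
3. The restrictions of $M_t$ to the different $(W_1\cup\dots\cup W_t)$-fibers are mutually independent.

They hold for $M_0=Q_N$.

Consider round $t$ and write $q=q_{t-1}$. Each window of $\mathcal S_t$ lies in one $W_t$-fiber. We treat these fibers separately, with independent new randomness. The vertices of a $W_t$-fiber lie in distinct $(W_1\cup\dots\cup W_{t-1})$-fibers. By properties 2 and 3, they are marked independently with probability $q$.

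Process the windows in the fiber one after another, building each route step by step. At each step, inspect the possible next vertices in uniformly random order. Move to the first one that answers yes, or to the last one if none does. The answers are given as follows.

- A vertex inspected for the first time in this round answers yes exactly when it belongs to $M_{t-1}$.
- At each later inspection it answers yes with probability $q$, using a fresh coin.

No mark is read twice. Hence each answer, given the history of the round in this fiber, is yes with probability $q$. It follows that the sets inspected by different windows are independent, and that the law of each is invariant under permutations of that window's set $D$.

Step $s$ inspects only vertices of level $s$, and their expected number is $(1-(1-q)^{L-s+1})/q$. By symmetry and the choice of $L$, window $\sigma$ inspects $z$ with probability at least $p_\sigma(z)/(\mu q)$. A served vertex therefore escapes inspection with probability at most $\exp(-1/(Kq))$.

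Let $M'$ be the set of vertices of $M_{t-1}$ that escape inspection. Whether $z$ is ever inspected is independent of its own mark, so $\Pr(z\in M')\le q_t$ for served $z$. Every vertex of $M_{t-1}\setminus M'$ lies on the route that first inspected it.

Put every served vertex of $M'$ into $M_t$. Add each other served vertex using its own coin, whose bias is fixed so that $\Pr(z\in M_t)=q_t$. Put each unserved vertex into $M_t$ independently with probability $q_t$. Properties 1 and 2 follow. Within a $(W_1\cup\dots\cup W_t)$-fiber, $M_t$ depends only on $M_{t-1}$ in that fiber and on new randomness belonging to it. This gives property 3.

Finally $\mathbb E|M_K|=q_K2^N$, so some outcome has the required property. □

### 4.2. Covering almost all vertices

**Lemma 4.2.** *For every $\varepsilon>0$ and all sufficiently large $N$, there is a system in $Q_N$ of multiplicity one and size at most $(\gamma+\varepsilon)2^{N/2}/\sqrt N$ that misses at most $\varepsilon2^N$ vertices.*

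**Proof.** Since $\gamma^2(1/2-2\rho)/2=1$, we can fix $\rho'\in(\rho,1/4)$, $\ell\in(0,1/2-2\rho')$ and $\mu$ with
$$1<\mu<(\gamma+\varepsilon)^2\ell/2.$$
Fix $K$ with $1/\sqrt{2K}<\varepsilon$. Partition the coordinates into groups $W_1,\dots,W_K$ whose sizes differ by at most one, and put
$$r=\lceil\rho'N/K\rceil,\qquad L=\lfloor\ell N/K\rfloor,\qquad b=\lfloor(\gamma+\varepsilon)2^{N/2}/\sqrt N\rfloor.$$

Choose vertices $x^1,\dots,x^b$ independently and uniformly. They are distinct with probability $1-O(1/N)$. Call a pair $i<j$ *long* if $x^i$ and $x^j$ differ in at least $2r+L$ coordinates of every group. A given pair is long with probability $1-o(1)$, because $2\rho'+\ell<1/2$.

For each long pair and each $t$, choose disjoint sets $F_t$ and $D_t$ of sizes $r$ and $L$ among the coordinates of $W_t$ in which the pair differs. All these choices are uniform and independent. The geodesic from $x^i$ to $x^j$ will complement first $F_1\cup\dots\cup F_K$, then $D_1,\dots,D_K$ in turn, and then the remaining differing coordinates. The stretch that complements $D_t$ is a window $\sigma_{ijt}$, whose route is still free. Let $\mathcal S_t$ list these windows over all long pairs.

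Fix $z$ and $t$. Put $g_{ij}=p_{\sigma_{ijt}}(z)$ for long pairs and $g_{ij}=0$ otherwise, and let $X=\sum_{i<j}g_{ij}$. The function $p_\sigma$ has total mass $\lfloor L-\sqrt L\rfloor$, and the construction is invariant under translations of the cube. Therefore

$$\mathbb EX=(1-o(1))\binom b2\frac{L}{2^N}\longrightarrow\frac{(\gamma+\varepsilon)^2\ell}{2K}>\frac\mu K. \tag{5}$$

To bound the variance, regard $\mathbb E(g_{ij}\mid x^i)$ as a function of $z$. Its sum over all $z$ is at most $L$. By symmetry it depends only on the distances between $z$ and $x^i$ within the groups. It vanishes unless the distance within each $W_s$ lies between $r$ and $|W_s|-r$. Hence

$$\mathbb E(g_{ij}\mid x^i)\le\eta:=L\prod_{s=1}^K\binom{|W_s|}{r}^{-1}=2^{-(H(\rho')-o(1))N}.$$

The same bound holds given $x^j$, because every vertex of the window differs from both ends in at least $r$ coordinates of each group. Since $H(\rho')>1/2$, we have $b\eta\to0$.

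Terms $g_{ij}$ with disjoint index pairs are independent. Two terms sharing one index are conditionally independent given the shared vertex, so their product has expectation at most $\eta\,\mathbb Eg_{ij}$. Also $0\le g_{ij}\le1/L$. Thus
$$\operatorname{Var}X\le(1/L+2b\eta)\,\mathbb EX\longrightarrow0.$$

By (5), Chebyshev's inequality and a union bound over $t$, each vertex is served with probability $1-o(1)$. Fix an outcome in which the $x^i$ are distinct and only $o(2^N)$ vertices are unserved. Lemma 4.1 then supplies routes that miss at most $(1/\sqrt{2K}+o(1))2^N\le\varepsilon2^N$ vertices. □

### 4.3. Proof of the asymptotic formula

**Theorem 4.3.** *Let $\rho\in(0,1/2)$ satisfy $H(\rho)=1/2$. As $n\to\infty$,*
$$\operatorname{sg}(Q_n)=\left(\frac{2}{\sqrt{1-4\rho}}+o(1)\right)\frac{2^{n/2}}{\sqrt n}.$$

**Proof.** The lower bound is Theorem 3.5. For the upper bound, fix $\varepsilon\in(0,1)$ and write $n=N+m+6$, where $m=2\lceil\varepsilon^{1/4}n/2\rceil$.

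For large $n$, take the system in $Q_N$ given by Lemma 4.2, and let $U$ be the set that it misses. Lemma 3.2 with $h=m/2$ turns it into a system of multiplicity one covering $(Q_N\setminus U)\times Q_m$. Lemma 3.3 gives a system covering $U\times Q_m$. Their union covers $Q_{N+m}$ and has multiplicity at most 5.

A second application of Lemma 3.2, with $h=3$, gives a system of multiplicity one covering $Q_n$. Its size is at most
$$2^{n/2}\left(\frac{\gamma+\varepsilon}{\sqrt N}+\frac{C\varepsilon^{1/4}}{\sqrt m}\right).$$
It follows that
$$\limsup_{n\to\infty}\frac{\sqrt n\,\operatorname{sg}(Q_n)}{2^{n/2}}\le\frac{\gamma+\varepsilon}{\sqrt{1-\varepsilon^{1/4}}}+C\varepsilon^{1/8}.$$
Letting $\varepsilon\to0$ completes the proof. □

## 5. Conclusions

For reference points placed freely in the unit cube and a fixed tie rule, the counting bound gives the correct order of the smallest $k$-exhaustive set, for every fixed $k\ge2$ and every base point. For star paths, a base point with $f$ fractional coordinates saves a factor of order $\sqrt{f+1}$ over a binary one. For path relinking we also obtain the leading constant, and with it the asymptotic strong geodetic number of the hypercube. The sets involved are exponentially large, so these results describe the reach of the combination methods rather than a practical algorithm.

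We have not determined the leading constant for star paths. For interior base points, Corollary 3.6 shows that using straight segments in place of freely chosen geodesics costs at most a constant factor. Whether that factor tends to one remains open.
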